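# A Square-Root Law for Age-Aware Edge-Blind Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the price of the magnitude filter in age-aware edge-blind over-the-air federated learning (FL). The AgeTop-$k$ rule excludes the $w=d-r$ coordinates, out of $d$, whose stored updates are smallest, and then requests the $k$ oldest of the others. We consider strongly convex losses that diverse clients can all fit exactly, with $k$ proportional to $d$ and a constant learning rate. Without the filter, convergence is linear despite fading and noise. With it, there is a phase transition at $w\asymp\sqrt d$. Almost surely, (i) a single excluded coordinate destroys linear convergence; (ii) for $w\ll\sqrt d$, the best optimality gap after $T$ rounds is $\exp(-T^{1-\Theta(w/\sqrt d)})$; and (iii) for $w=d^{\delta}$ with $1/2<\delta<1$, the gap follows a power law in $T$ whose exponent tends to $2/(2\delta-1)$ as $d$ grows. If a fixed fraction of the coordinates is excluded, the exponent is at most $2+o(1)$. These bounds hold for every instance in the class, including well-conditioned ones.

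## I. Introduction

Over-the-air (OTA) aggregation lets the clients of an FL system transmit at the same time. A multi-antenna parameter server (PS) can recover their average update even when the clients know nothing about the channel [2]. Since subcarriers are scarce, the PS requests only some of the coordinates in each round. It must choose them before the new updates arrive, so it ranks them using old information.

Several methods guard against stale rankings. Coordinate descent can refresh its scores and explore at random [3], or maintain error bounds on them [4]. FAIR-$k$ [5] reserves slots for the oldest coordinates of the whole model, which bounds every age.

The closest works are those of Elshazly and Arafa [1] and of Du, Li and Yang [6]. AgeTop-$k$ was introduced in [6], and [1] combines it with an edge-blind receiver and a power constraint. In this rule, age is consulted only after a magnitude filter has been applied to a buffer of past updates. Both analyses use a compression inequality from [7], where the vector being ranked is the *current* gradient. At a constant learning rate both bounds have a positive floor, so they do not say whether the optimum is reached.

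In this paper, we ask *how many coordinates the filter can exclude before it changes the type of convergence.* We work in the interpolation regime, where ordinary stochastic gradient descent (SGD) converges linearly [8]. The power control of [1] makes the channel noise shrink with the updates, so any loss of linear convergence is due to the selection rule. The answer is of order $\sqrt d$, and we prove upper and lower bounds on both sides of this threshold.

Our starting point is that the excluded coordinates hold the smallest values ever stored. The same observation is known for Barabási's priority queue with independent priorities [9], [10]. Here there is also feedback: the errors of the excluded coordinates set the noise level, and the noise decides which coordinates are excluded next. The resulting slowdown resembles trapping in a random environment [11], although we use no result from that theory.

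## II. System Model

We follow [1], with the constant learning rate and the power scaling used in its experiments.

### A. Federated Learning Model

There are $M$ clients with datasets of equal size and local losses $F_m$. The goal is to minimize $F=\frac1M\sum_mF_m$ over $\mathbb R^d$. In round $t$, client $m$ starts from $\theta(t)$ and takes $\tau$ SGD steps with learning rate $\eta$ and unbiased mini-batch gradients. Its total displacement is $\Delta\theta_m(t)$. We write $\bar\eta\triangleq\eta\tau$.

### B. Age-Aware Over-the-Air Communication Model

For each coordinate, the PS stores the last received update in a buffer and tracks its age. The $r$ coordinates with the largest buffer magnitudes are the *candidates* $\mathcal S_r(t)$. We call the other
$$w\triangleq d-r$$
coordinates *frozen*. The PS selects the set $\mathcal S_k(t)$ of the $k$ oldest candidates, where $k\le r$ is even and ties are broken by a fixed rule.

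Let $u_m$ be the restriction of $\Delta\theta_m(t)$ to $\mathcal S_k(t)$. Its entries are paired into complex symbols $x_{m,i}$, $i\in[k/2]$. On subcarrier $i$, antenna $n\in[N]$ receives
$$y_{n,i}=\alpha_t\sum_mh_{m,n,i}\,x_{m,i}+z_{n,i},\qquad \alpha_t=\frac{\sqrt{\bar P}}{\max_m\|u_m\|}.$$
The gains $h_{m,n,i}\sim\mathcal{CN}(0,\sigma_h^2)$ and noises $z_{n,i}\sim\mathcal{CN}(0,\sigma_z^2)$, with $\sigma_z>0$, are independent over all indices and rounds. The PS computes
$$\frac{1}{\alpha_tMN\sigma_h^2}\sum_n\Big(\sum_mh_{m,n,i}\Big)^*y_{n,i}.$$
The real and imaginary parts give an estimate $Y_j(t)$ for each $j\in\mathcal S_k(t)$. For these coordinates, the PS sets $\theta_j(t+1)=\theta_j(t)+Y_j(t)$, stores $Y_j(t)$ in the buffer, and resets the age to zero. We say that the round *writes the value* $|Y_j(t)|$. All other coordinates keep their parameter and buffer entry, and their ages grow by one.

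The effective signal-to-noise ratio per subcarrier is
$$\rho\triangleq\frac{2NM\sigma_h^2\bar P}{k\sigma_z^2}.$$

## III. Convergence Analysis

### A. Preliminaries

**Assumption 1:** $F$ is $\mu$-strongly convex, with minimizer $\theta^\star$ and minimum $F^*$. Every sample loss has an $L$-Lipschitz gradient.

**Assumption 2 (interpolation):** Every sample loss has zero gradient at $\theta^\star$.

**Assumption 3 (client diversity):** There is $\zeta>0$ such that, for every model $\theta(t)$, all mini-batches, and every set $\mathcal S$ of $k$ coordinates,
$$\max_m\|(\Delta\theta_m(t))_{\mathcal S}\|\ge\zeta\bar\eta\,\|\theta(t)-\theta^\star\|.$$

**Assumption 4:** $k\ge d/\ell$ for an integer $\ell$.

**Assumption 5:** The initial buffer magnitudes are distinct and nonzero, and $\theta_j(0)\ne\theta_j^\star$ for all $j$.

Section IV shows that Assumptions 1–3 can hold with parameters independent of $d$. Some condition on the initial buffer is needed, since an all-zero buffer leaves at least $w$ coordinates untouched forever.

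We write $c,C$ for positive constants that depend only on $L,\mu,\zeta,\ell,\rho,\bar\eta$, and hence **not on $d$ or $w$**. Constants denoted by $K$ may also depend on the dimensions and on other fixed parameters, but not on time or on the current state. All of them may change from line to line.

**Definition:** The *best optimality gap* and the *normalized filter size* are
$$\mathcal E(T)\triangleq\min_{t\le T}F(\theta(t))-F^*,\qquad\chi\triangleq\frac{w}{\sqrt d}.$$

### B. Convergence Rate

**Theorem 1.** *Let Assumptions 1–5 hold and let $\bar\eta\le\eta_0$, where $\eta_0>0$ depends only on $L,\mu,\ell,\rho$. If $w=0$, then*
$$\mathbb E[F(\theta(T))]-F^*\le C(1-c)^T\|\theta(0)-\theta^\star\|^2.$$
*If $w\ge1$, then almost surely the following hold for all sufficiently large $T$.*

*(i) For every $\chi$,*
$$\mathcal E(T)\ge\exp\big(-T^{\,1-c\min\{\chi,1\}}\big).$$

*(ii) If $\chi\le c$, then*
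$$\mathcal E(T)\le\exp\big(-T^{\,1-C\chi}\big).$$

*(iii) If $\chi\ge2C$, then*
$$\mathcal E(T)\ge T^{-\log(Cd)/\log(\chi/C)}.$$

*(iv) If $\frac12\le p<1\le q\le2$ and $Cw\le(1-p)d^{q/2}$, then*
$$\mathcal E(T)\le T^{-2p/(q-p)+o(1)}.$$

Taking $p=1/2$ and $q=2$ shows that the gap lies between two powers of $T$ throughout the range $2C\sqrt d\le w\le d/(2C)$. In high dimension the exponent can be identified.

**Corollary 1.** *Consider instances with fixed $L,\mu,\zeta,\ell,\rho,\bar\eta$ and $d\to\infty$. Suppose that $w=d^{\delta+o(1)}$ with $\frac12<\delta\le1$, and that $w=o(d)$. Then there are deterministic $\varepsilon_d\to0$ such that, almost surely, for all large $T$,*
$$T^{-\frac{2}{2\delta-1}-\varepsilon_d}\le\mathcal E(T)\le T^{-\frac{2}{2\delta-1}+\varepsilon_d}.$$
*The lower bound also holds, with $\delta=1$, when $w$ is a fixed fraction of $d$.*

*Proof.* The exponent in (iii) tends to $1/(\delta-\frac12)$. In (iv), take $p$ close to $1$. Take $q$ slightly above $2\delta$ if $\delta<1$, and $q=2$ if $\delta=1$. ∎

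The intuition for the threshold is as follows. A frozen coordinate with error $A$ keeps the noise on the selected coordinates at about $A/\sqrt d$. If it holds the smallest buffer value $v$, it is released only after $w$ smaller values have been written, which takes a time proportional to $A/v$. The smallest of these values is about $v/w$, and its coordinate has error about $A/\sqrt d$. Each waiting time is therefore about $w/\sqrt d$ times the previous one.

The next three subsections prove the theorem. We translate so that $\theta^\star=0$. We write $e_t=\|\theta(t)\|$, and $\phi_t$ for the norm of the frozen part of $\theta(t)$. The symbols $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$.

### C. One-Round Estimates

By Lemma 2 below, the updates have densities. Hence, almost surely, no two values coincide and no value or coordinate is zero.

**Lemma 1.** *The frozen coordinates hold the $w$ smallest of all initial buffer magnitudes and all values written so far. A candidate can become frozen only by being selected.*

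*Proof.* We use induction on $t$. A candidate's value has $w$ smaller values below it, so it can never again be among the $w$ smallest. Only such values are overwritten. ∎

For $u>0$, define $\lambda_t(u)\triangleq\min\{1,d^{3/2}u/e_t\}$. In the next lemma, $j$ ranges over $\mathcal S_k(t)$.

**Lemma 2.** *Let $\bar\eta L\le1$. Given the history before round $t$:*

*(a) Each $Y_j$ has density at most $C\sqrt d/e_t$, and*
$$c\lambda_t(u)\le\mathbb P_t\big(\min_j|Y_j|\le u\big)\le C\lambda_t(u).$$

*(b) $\mathbb E_t\sum_j\theta_j(t+1)^2\,\mathbf 1\{|Y_j|\le u\}\le C\sqrt d\,u\,e_t$.*

*(c) $\mathbb E_t\big[e_{t+1}^2\,\mathbf 1\{\min_j|Y_j|\le u\}\big]\le Ku\,e_t$.*

*(d) On any fixed cube, the joint density of $(Y_j/e_t)_j$ is at least $1/K$.*

*Proof.* Condition also on the mini-batches, and let bars on $x$ and $u$ denote averages over clients. With $H_{n,i}=\sum_mh_{m,n,i}$,
$$y_{n,i}/\alpha_t=H_{n,i}\bar x_i+\sum_mh_{m,n,i}(x_{m,i}-\bar x_i)+z_{n,i}/\alpha_t.$$
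The last two terms are circular Gaussian and uncorrelated with $H_{n,i}$, so they are independent of it. Therefore a coordinate $j$ carried on subcarrier $i$ satisfies
$$Y_j=\Omega_i\bar u_j+\sqrt{\Omega_i}\,s_jZ_j,\qquad s_j^2=\frac{\sum_m|x_{m,i}-\bar x_i|^2}{2NM}+\frac{\max_m\|u_m\|^2}{k\rho}.\tag{1}$$
Here the $Z_j$ are standard normal, $\Omega_i=\sum_n|H_{n,i}|^2/(NM\sigma_h^2)$ is Gamma distributed with shape $N$ and mean $1$, and all these variables are independent. Uniformly in $N$, we have $\mathbb E\Omega_i^2\le2$, $\mathbb E\Omega_i^{-1/2}\le C$ and $\mathbb P(\frac12\le\Omega_i\le2)\ge c$.

By Assumptions 1 and 2, every local iterate is within $((1+\eta L)^\tau-1)e_t\le2\bar\eta Le_t$ of $\theta(t)$. Together with Assumption 3, this gives
$$s_j\ge\frac{c\,e_t}{\sqrt d},\qquad\sum_j(\bar u_j^2+s_j^2)\le(2+1/\rho)(2\bar\eta Le_t)^2.\tag{2}$$
Part (d) and the upper bounds in (a) follow directly from (1) and (2).

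For the lower bound in (a), (2) and Assumption 4 show that at least $k/4$ subcarriers carry a coordinate with $|\bar u_j|,s_j\le Ce_t/\sqrt d$. Choose one on each of these subcarriers. Their updates are independent, and each has density at least $c\sqrt d/e_t$ on $[-e_t/\sqrt d,e_t/\sqrt d]$. The probability in (a) is thus at least
$$1-\big(1-c\min\{1,u\sqrt d/e_t\}\big)^{k/4}\ge c\lambda_t(u).$$

For (b), bound each summand by $2\theta_j(t)^2\mathbf 1\{|Y_j|\le u\}+2u|Y_j|$. Then use the density bound and $\mathbb E_t\sum_j|Y_j|\le C\sqrt d\,e_t$.

For (c), take a union bound over $j$. Part (b) covers the contribution of coordinate $j$ to $e_{t+1}^2$. Given the $\Omega$'s, the other coordinates are independent of $Y_j$ and contribute at most $C(1+\sum_{i'}\Omega_{i'}^2)e_t^2$ in mean. The event $|Y_j|\le u$ has conditional probability at most $Ku/(e_t\sqrt{\Omega_i})$. The product has expectation at most $Kue_t$. ∎

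**Lemma 3.** *For $\bar\eta\le\eta_0$, there is an adapted process $V_t$ with $\frac\mu4e_t^2\le V_t\le\frac L2e_t^2$ and*
$$\mathbb E_tV_{t+1}\le V_t-ce_t^2+C\phi_t^2,\qquad\mathbb E_t\sqrt{V_{t+1}}\le\sqrt{V_t}-ce_t+C\phi_t^2/e_t.\tag{3}$$

*Proof.* Let $n_j(t)$ count the consecutive rounds just before $t$ in which $j$ was an unselected candidate. Each such round makes $k$ further coordinates younger than $j$. Hence $kn_j(t)\le d-1$, so $n_j(t)\le\ell-1$. By Lemma 1, $n_j(t)=0$ if $j$ is frozen. With $g=\nabla F(\theta(t))$, define
$$V_t=F(\theta(t))-F^*-\frac{\bar\eta}{\ell}\sum_jn_j(t)g_j^2.$$
The two-sided bound on $V_t$ holds once $\bar\eta L^2\le\mu/4$.

In this proof, $O(\cdot)$ depends only on $L$ and $\rho$. The bound on the local iterates shows that $\mathbb E_tY$ is within $O(\bar\eta^2)e_t$ of $-\bar\eta g_{\mathcal S_k(t)}$. By (2), $\mathbb E_t\|Y\|^2=O(\bar\eta^2)e_t^2$. Smoothness then bounds the expected change of $F$ by
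$$-\bar\eta\|g_{\mathcal S_k(t)}\|^2+O(\bar\eta^2)e_t^2.$$

Resetting the counter of a selected coordinate adds at most $\bar\eta(1-1/\ell)g_j^2$ to $V$. Incrementing the counter of an unselected candidate subtracts $\bar\eta g_j^2/\ell$. The change of $g$ contributes at most $\bar\eta L^2\|Y\|(2e_t+\|Y\|)$, whose mean is $O(\bar\eta^2)e_t^2$. Thus
$$\mathbb E_tV_{t+1}\le V_t-\frac{\bar\eta}{\ell}\|g_{\mathcal S_r(t)}\|^2+O(\bar\eta^2)e_t^2.$$

Strong convexity gives $\mu e_t^2\le\langle g,\theta(t)\rangle\le(\|g_{\mathcal S_r(t)}\|+L\phi_t)e_t$. Hence $\|g_{\mathcal S_r(t)}\|^2\ge\mu^2e_t^2/2-L^2\phi_t^2$, which proves the first inequality for small $\eta_0$. The second follows from $\sqrt{V'}\le\sqrt V+(V'-V)/(2\sqrt V)$. ∎

If $w=0$, then $\phi_t=0$, and Lemma 3 proves the first claim of Theorem 1. From now on, $w\ge1$.

### D. Lower Bounds

The *leader* is the coordinate $j$ with the smallest buffer magnitude $v$. We write $A=|\theta_j|$ for its error and set $R=A/v$.

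A *generation* starts at a stopping time and ends with the round in which the $w$-th value below $v$ is written. By Lemma 1, the initial leader stays frozen during the generation, so $e_t\ge A$ throughout. Any coordinate that writes a value below $v$ also stays frozen until the generation ends. Let $v',A',R'$ describe the leader at the end.

If a generation never ends, the error stays bounded away from zero and both lower bounds hold. In that case we set $v'=0$, $A'=A$ and $R'=\infty$, and count the outcome as a success in the arguments below.

**Lemma 4.** *There is $R_0$, depending on $d$, with the following property. Suppose that $R\ge R_0$ at the start of a generation. Then, conditionally on the past, for $0<x\le1$ and $R^{-1/2}\le y\le1$,*
$$\mathbb P(v'>xv)\le\exp(-wx/2),\tag{4}$$
$$\mathbb P\big(v'\le xv,\ A'<yA/\sqrt d\big)\le Cwxy,\tag{5}$$
$$\mathbb P(\text{the generation lasts at most }n\text{ rounds})\le Cd^{3/2}n/R.\tag{6}$$

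*Proof.* Inequality (6) follows from Lemma 2(a) and $e_t\ge A$.

For (4), in each round reveal the mini-batches and the $\Omega_i$ first, and then the updates one at a time. By (1), the conditional density of $|Y_j|$ at $a$ is proportional to
$$\exp\big(-a^2/(2\Omega_is_j^2)\big)\cosh\big(a\bar u_j/s_j^2\big).$$
The first factor is decreasing. The second lies in $[1,2]$ for $a\le v$, because $v|\bar u_j|/s_j^2\le Cd/R$ and $R_0$ is large. So a value conditioned to be below $v$ is below $xv$ with probability at least $x/2$. The probability that $w$ such values occur and all exceed $xv$ is at most $(1-x/2)^w$.

For (5), take $R_0\ge d^3$ and put $a=2yA/\sqrt d$, so that $v\le a/2$. Call a selection of $j$ in round $t$ *weak* if $|\theta_j(t)|\le a$. This property is known before the round. The event in (5) requires a weak selection that writes a value at most $xv$. By Lemma 2(a), each weak selection does so with conditional probability at most $C\sqrt d\,x/R$.

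It remains to count the weak selections. Apart from the first selection of each coordinate in the generation, each one is preceded by an update of that coordinate that lands in $[-a,a]$. Their expected number is therefore at most
$$d+\mathbb E\sum_t\frac{Cd^{3/2}a}{e_t}=d+\frac{Ca}{v}\,\mathbb E\sum_t\lambda_t(v),$$
where the sums run over the generation. At most $w$ of its rounds write a value below $v$, so Lemma 2(a) gives $\mathbb E\sum_t\lambda_t(v)\le Cw$. Since $yR\ge d^{3/2}$, the expected count is at most $CwyR/\sqrt d$. Multiplying by $C\sqrt d\,x/R$ proves (5). ∎

The next lemma shows that the condition $R\ge R_0$ can be reached from any state. A *record round* is one that writes a value below the current leader's value.

**Lemma 5.** *For every $R_0\ge1$ there is $p_0>0$ such that the following event has conditional probability at least $p_0$ after any stopping time: either fewer than two further record rounds occur, or $R\ge R_0$ just after the second one.*

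*Proof.* By Lemma 2(a), a round is a record round with probability at most $K\min\{1,v/e_t\}$. By Lemma 2(d), with probability at least $\min\{1,v/e_t\}/K$ it is a record round in which every $Y_j$ has the sign of $\theta_j(t)$. So, with probability at least $1/K$, the first record round either never occurs or produces a leader with $A\ge v$. In the latter case, $e_t\ge v$ until the next record round.

For this new $v$, call $j$ *small* if $|\theta_j|\le(R_0+1)v$. Call a round *quiet* if it is not a record round and leaves no selected coordinate small. There is a constant $p_1>0$ with two properties.

- A round is quiet with probability at least $p_1$. To see this, apply Lemma 2(d) to the event that every $Y_j/e_t$ lies in $[R_0+3,R_0+4]$.
- Given that a round is not quiet, it is a record round with probability at least $p_1$. Indeed, by Lemma 2(a), it is not quiet with probability at most $Kv/e_t$, and it is a record round with probability at least $cv/e_t$.

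Wait for the first round that selects a small coordinate or is not quiet. If none comes, there is no further record round. If the round selects a small coordinate, which is known beforehand, then with probability at least $p_1$ it is quiet and the number of small coordinates decreases. Otherwise, with probability at least $p_1$ it is a record round, and the new leader has error at least $R_0v$. Induction on the number of small coordinates gives success with probability at least $p_1^{d+1}$. ∎

**Proof of Theorem 1(iii).** Combine (4) and (5) with $x=\min\{1,y^{-1/2}/w\}$, noting that $v'\le v$ always. This gives
$$\mathbb P\big(A'<yA/\sqrt d\big)\le C\sqrt y,\qquad R^{-1/2}\le y\le1.\tag{7}$$
Call a generation *exceptional* if $A'<R^{-1/2}A/\sqrt d$. This has probability at most $CR^{-1/4}$. Define
$$D=\max\Big\{1,\frac{A}{\sqrt d\,A'}\Big\}\cdot\max\Big\{1,\frac{wv'}{v}\Big\},$$
so that $A'\ge A/(D\sqrt d)$ and $R'\ge\chi R/D$. By (7) and (4), each factor of $D$ has a moment of order $1/4$ bounded by $C$ on the non-exceptional event. The Cauchy–Schwarz inequality gives
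$$\mathbb E\big[D^{1/8}\,\mathbf 1\{\text{not exceptional}\}\big]\le C_1,$$
with $C_1\ge1$ independent of $d$ and $w$. Let $\Lambda=(8C_1)^8$ and assume $\chi\ge2\Lambda$.

Starting from a leader with error $A$ and $R\ge R_0$, run consecutive generations. Say that generation $n$ *fails* if it is exceptional or if $D_1\cdots D_n>\Lambda^n$. As long as there is no failure, the leader after $n$ generations satisfies
$$A_n\ge A(\Lambda\sqrt d)^{-n},\qquad R_n\ge R_0(\chi/\Lambda)^n\ge2^nR_0.$$
By Markov's inequality, the first failure occurs at $n$ with probability at most $8^{-n}+C(2^{n-1}R_0)^{-1/4}$. For large $R_0$, these bounds sum to less than $1/2$.

Suppose that no failure occurs. By (6) and the Borel–Cantelli lemma, generation $n+1$ lasts at least $(\chi/\Lambda)^n/n^2$ rounds for all large $n$. During it, $e_t\ge A_n$. Since $F(\theta(t))-F^*\ge\mu e_t^2/2$, we obtain
$$\limsup_{T\to\infty}\frac{\log(1/\mathcal E(T))}{\log T}\le\frac{\log(\Lambda^2d)}{\log(\chi/\Lambda)}.\tag{8}$$
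By Lemma 5, the event (8) has $\mathbb P_t$-probability at least $p_0/2$ for every $t$. Lévy's zero–one law shows that it holds almost surely. Any $C>\Lambda^2$ now gives (iii). ∎

**Proof of Theorem 1(i).** Fix $y\le1$ so that $Cy\le1/6$ in (5), and take $R_0\ge y^{-2}$. For $u\ge1$, let $x=y/(u\max\{w,\sqrt d\})$. Since $wx\le1$, (4) gives $\mathbb P(v'\le xv)\ge wx/3$. Subtracting (5), we find that for $R\ge R_0$,
$$\mathbb P\big(R'\ge uR,\ A'\ge yA/\sqrt d\big)\ge\frac\kappa u,\qquad\kappa\triangleq\frac y6\min\{\chi,1\}.\tag{9}$$
Put $\nu=1-\kappa/4$. Then $\int_2^\infty\nu u^{\nu-1}(\kappa/u)\,du=4\nu2^{\nu-1}>1$. Hence there is a finite $U$ such that
$$\mathbb E\big[\min\{R'/R,U\}^\nu\,\mathbf 1\{R'\ge2R\}\big]\ge1.\tag{10}$$

Fix a large $T$, and let $R_T=2Cd^{3/2}T$ with $C$ from (6). An *attempt* has three steps.

1. Wait for two record rounds. Stop if $R<R_0$.
2. Run generations until $R\ge R_T$. Stop if one of them fails to double $R$.
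3. Run one more generation.

In step 2, consider $\min\{R,UR_T\}^\nu$, set to zero when a doubling fails. By (10), this is a submartingale. The step ends within $K\log T$ generations, so it reaches $R_T$ with probability at least $(UR_T)^{-\nu}$. By (6), step 3 then lasts more than $T$ rounds with probability at least $1/2$. Thus, from any state, an attempt lasts more than $T$ rounds with probability at least $T^{-\nu}/K$.

Run attempts consecutively from time $0$. The probability that more than $T^\nu\log^2T$ of them finish by time $T$ is at most $\exp(-(\log^2T)/K)$, which is summable in $T$. So, almost surely, for all large $T$ the first $T$ rounds are covered by at most $KT^\nu\log^3T$ *segments*, each of which is a generation or a wait for a record round. During a segment, its initial leader does not move.

By Lemma 2(a), each selected $j$ satisfies
$$\mathbb P_t\big(|\theta_j(t+1)|\le(t+1)^{-2}e_t\big)\le K(t+1)^{-2}.$$
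The Borel–Cantelli lemma and Assumption 5 give a random $\xi>0$ such that $|\theta_j(t)|\ge\xi T^{-2}\min_{t'\le t}e_{t'}$ for all $j$, all $T\ge1$ and all $t\le T$. Each segment therefore lowers the running minimum of $e_t$ by a factor of at most $T^2/\xi$. It follows that, for large $T$,
$$\log(1/\mathcal E(T))\le KT^\nu\log^4T\le T^{1-\kappa/8}.\qquad\blacksquare$$

### E. Upper Bounds

Here we assume $w\le cd$ for a sufficiently small $c$, as the hypotheses of (ii) and (iv) allow. The constant $K$ may now depend on the initial state.

Let $b_0$ be the largest initial frozen value, and set $b_i=2^{-i}b_0$ and $B_i=d^{3/2}b_i$. *Epoch $i$* consists of the rounds $t_i\le t<t_{i+1}$, where $t_0=0$. It ends with the $w$-th of its rounds that writes a value at most $b_{i+1}$. By Lemma 1, all frozen values are at most $b_i$ from time $t_i$ on. Define
$$Q_i=\phi_{t_i}^2+B_ie_{t_i}+B_i^2,$$
$$X_{i,n}^2=\sum_{t=t_i}^{t_{i+1}-1}\ \sum_{j\in\mathcal S_k(t)}\theta_j(t+1)^2\,\mathbf 1\{|Y_j(t)|\le b_{i+n}\}.$$
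The quantity $X_{i,n}$ bounds the error that is frozen in epoch $i$ and is still frozen when epoch $i+n$ starts. We write $\mathbb E^i$ for expectation given the history at $t_i$.

**Lemma 6.** *Every epoch is almost surely finite, and*
$$\mathbb E^i[t_{i+1}-t_i]\le K\sqrt{Q_i}/b_i,\qquad\mathbb E^i\,e_{t_{i+1}}^2\le KQ_i.\tag{11}$$
*Moreover, for $\frac12\le p<1$ and $p\le q\le2$,*
$$\mathbb E^i\sum_{n\ge1}2^{np}X_{i,n}^q\le C\,\Gamma\,Q_i^{q/2}+Kb_i^q,\tag{12}$$
*where*
$$\Gamma\triangleq d^{-q/2}\sum_{n\ge1}2^{np}\min\big\{w2^{-n},(w2^{-n})^{q/2}\big\}.$$

*Proof.* Sums over $t$ run over epoch $i$. Write $B=B_i$, $Q=Q_i$ and $\lambda_t=\lambda_t(b_i)=\min\{1,B/e_t\}$. By Lemma 2(a), round $t$ writes a value at most $b_{i+1}$ with probability at least $c\lambda_t$. The epoch contains at most $w$ such rounds, so
$$\mathbb E^i\sum_t\lambda_t\le Cw.\tag{13}$$
The same bound holds conditionally for the rest of the epoch after any of its rounds.

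*Step 1: total error in the epoch.* Let $S=B\,\mathbb E^i\sum_te_t$. Lemma 2(b) gives
$$\mathbb E^iX_{i,n}^2\le C2^{-n}S/d,\qquad n\ge0.\tag{14}$$
Since $\phi_t\le e_t$, we have $B\phi_t^2/e_t\le\lambda_t(\phi_t^2+B^2)$. Summing the second inequality of (3) therefore yields
$$S\le CBe_{t_i}+C\,\mathbb E^i\sum_t\lambda_t(\phi_t^2+B^2).$$
By Lemma 1, $\phi_t^2$ is at most $\phi_{t_i}^2$ plus the terms of $X_{i,0}^2$ from rounds before $t$. Apply the conditional form of (13) after each such term, and then use (14). This gives
$$S\le CBe_{t_i}+Cw\big(\phi_{t_i}^2+B^2+S/d\big).$$
The same calculation holds for the epoch truncated after any fixed number of rounds, where $S$ is finite. Since $w\le cd$, we can absorb the last term and then remove the truncation. Thus
$$S\le CwQ.\tag{15}$$

*Step 2: length and final error.* Let $a=\sqrt Q/B\ge1$. Every round satisfies $1\le a\lambda_t+e_t/(aB)$. By (13) and (15), the expected length of the epoch is at most $Cw\sqrt Q/B$. Its last round writes a value below $b_i$, so Lemma 2(c) gives $\mathbb E^ie_{t_{i+1}}^2\le KS$. This proves (11).

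*Step 3: error passed to later epochs.* Split $X_{i,n}^2=(X_n^+)^2+(X_n^-)^2$ according to whether $e_t\ge B$ or $e_t<B$. Since $q\le2$, we have $X_{i,n}^q\le(X_n^+)^q+(X_n^-)^q$.

When $e_t\ge B$, we have $\lambda_t(b_{i+n})=2^{-n}\lambda_t$. So $X_n^+$ is nonzero with probability at most $Cw2^{-n}$, by Lemma 2(a) and (13). Hölder's inequality, (14) and (15) give
$$\mathbb E^i(X_n^+)^q\le\big(Cw2^{-n}Q/d\big)^{q/2}\min\{1,Cw2^{-n}\}^{1-q/2}.$$
Multiplying by $2^{np}$ and summing gives the first term of (12).

For the other rounds, subadditivity and a geometric sum give
$$\sum_{n\ge1}2^{np}(X_n^-)^q\le C\sum_{t:\,e_t<B}\ \sum_{j\in\mathcal S_k(t)}\big(e_t^q+|Y_j|^q\big)\Big(\frac{b_i}{|Y_j|}\Big)^p\mathbf 1\{|Y_j|\le b_i\}.$$
Since $p<1$, the density bound gives $\mathbb E_t|Y_j|^{-p}\le Ke_t^{-p}$. Since $q\ge p$ and $e_t<B$, each such round contributes at most $Kb_i^q$ in conditional mean. By (13), the expected number of these rounds is at most $Cw$. This proves (12). ∎

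**Proof of Theorem 1(ii) and (iv).** A coordinate that is frozen at $t_i$ and was last selected in epoch $l$ is counted in $X_{l,i-l}$. A coordinate that has never been selected can be frozen at $t_i$ only if its initial value is at most $b_i$. This happens for a bounded number of indices $i$. Apart from those terms, $\phi_{t_i}^q\le\sum_{l<i}X_{l,i-l}^q$.

Also, by (11), Jensen's inequality and Young's inequality,
$$\mathbb E^i(B_{i+1}e_{t_{i+1}})^{q/2}\le Kb_i^{q/2}Q_i^{q/4}\le\tfrac18Q_i^{q/2}+Kb_i^q.$$
Set $J_i=2^{ip}\,\mathbb EQ_i^{q/2}$. These two bounds and (12) give
$$\sum_{i\le I}J_i\le\Big(C\Gamma+\frac14\Big)\sum_{i<I}J_i+K\sum_{i\le I}2^{-i(q-p)}.$$
Every $J_i$ is finite by induction. Therefore
$$C\Gamma\le\frac14\quad\Longrightarrow\quad\sum_{i\le I}J_i\le K\sum_{i\le I}2^{-i(q-p)}.\tag{16}$$

For (iv), use the first term of the minimum in $\Gamma$ to get $\Gamma\le Cwd^{-q/2}/(1-p)$. The hypothesis of (iv) thus implies that of (16). Since $q>p$, we obtain $J_i\le K$. Markov's inequality and the Borel–Cantelli lemma, applied first to $Q_i$ and then to (11), show that almost surely
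$$\sqrt{Q_i}\le2^{-ip/q+o(i)},\qquad e_{t_i}\le2^{-ip/q+o(i)},\qquad t_i\le2^{i(1-p/q)+o(i)}.$$
We have $\mathcal E(T)\le Le_{t_i}^2/2$ whenever $t_i\le T$, and (iv) follows.

For (ii), take $p=q=\nu\triangleq1-C_2\chi$, with $\nu\ge\frac12$. Splitting the sum in $\Gamma$ at $2^n=w$ gives two geometric series, and
$$\Gamma\le\frac{C\,w^\nu d^{-\nu/2}}{1-\nu}=\frac{C}{C_2}\,\chi^{-C_2\chi}.$$
Choose $C_2$ large. Then choose $c$ so small that $\chi\le c$ implies $\nu\ge\frac12$ and $\chi^{-C_2\chi}\le2$. Now (16) gives $\sum_{i\le I}J_i\le K(I+1)$. By subadditivity, Jensen's inequality and (11), for $I\ge1$,
$$\mathbb E\,t_I^\nu\le KI,\qquad\mathbb E\,e_{t_I}^\nu\le KI\,2^{-I\nu}.$$
Apply Markov's inequality and the Borel–Cantelli lemma, along powers of two in the case of the increasing sequence $t_I$. Almost surely, $t_I\le I^{1/\nu+o(1)}$ and $e_{t_I}\le2^{-I+o(I)}$. Hence $\mathcal E(T)\le\exp(-T^{\nu-o(1)})$, which gives (ii) with $C=2C_2$. ∎

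**Remark 1:** The ages are far from bounded. In the proof of (i), one coordinate is frozen throughout each segment. The count of segments therefore shows that, almost surely, some age reaches $T^{c\min\{\chi,1\}}$ within the first $T$ rounds, for all large $T$.

**Remark 2:** In expectation, one excluded coordinate already forces a power law. Use Lemma 5, then (9) with $u$ of order $T$, and then (6). With probability at least $1/(KT)$, the error stays above a fixed positive level for $T$ rounds. Thus $\mathbb E[\mathcal E(T)]\ge1/(KT)$ for every $w\ge1$, whereas the expected gap decays geometrically for $w=0$.

## IV. Example and Discussion

We first check that the assumptions can hold uniformly in the dimension. Fix $\ell$ and $M\ge2\ell$, let $\tau=1$, and use full gradients of
$$F_m(\theta)=\tfrac12\theta^\top(I+G_m/6)\theta.$$
Here the $G_m$ are independent matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1/d$. With probability tending to one, $\|G_m\|\le3$ for all $m$. Assumptions 1 and 2 then hold with $\mu=1/2$ and $L=3/2$.

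For a unit vector $\theta$ and a set $\mathcal S$ of $k$ coordinates, $(\nabla F_m(\theta))_{\mathcal S}$ is Gaussian with covariance at least $I/(36d)$. Multiplying its maximal density by the volume of a ball shows that its norm is at most $3\zeta$ with probability at most $(30\zeta\sqrt\ell)^k$. Take $\zeta=10^{-4}/\ell$, and take a union bound over all $\mathcal S$ and a $\zeta$-net of the sphere. Since $Mk\ge2d$, the probability that all $M$ norms are this small for some pair is at most
$$2^d\,(3/\zeta)^d\,(30\zeta\sqrt\ell)^{2d}=0.54^d.$$
Passing from the net to the sphere costs at most $3\zeta/2$, so Assumption 3 holds with probability tending to one. The transition therefore occurs for typical quadratics of this form, whose condition number is at most $3$.

The proofs of the lower bounds use only that the $k$ coordinates are chosen among the candidates before the round begins. They therefore also cover the rTop-$k$ baseline of [1], which samples the candidates at random. No change to the second selection stage restores linear convergence. More antennas or more power raise $\rho$ and change the constants, but for every fixed $\rho$ the threshold remains of order $\sqrt d$. Setting $r=d$ restores linear convergence with the same number of subcarriers.

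Our statements concern large $T$, and the constants are not optimized. They do not conflict with the gains over 100 rounds reported in [1], and they do not rule out a benefit from the filter early in training. Assumption 3 excludes identical full-batch clients with quadratic losses, whose updates can vanish on all candidates at once. When $w$ exceeds a small constant fraction of $d$, we prove only the lower bounds.

## V. Conclusion

We analyzed AgeTop-$k$ with its stored buffer, the edge-blind receiver and norm-based power control, without assuming that the rule is a contractive compressor. Under interpolation and client diversity, the type of convergence is governed by $(d-r)/\sqrt d$. Convergence is linear when this ratio is zero and stretched-exponential when it is small. When the ratio is large, convergence is at best polynomial, and we identified the limiting exponent for $d-r=d^{\delta}$. It remains open whether each instance has a single critical value inside the window $d-r\asymp\sqrt d$, and what the exact exponent is when $r/d$ is fixed.
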